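# Iterative Waterfilling for Two Users with Bounded Symmetric Crosstalk and Spectral Masks Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

Luo and Pang proved that the iterative waterfilling algorithm (IWFA) converges linearly whenever the crosstalk coefficients are symmetric. We show that this guarantee cannot be strengthened to an efficiency guarantee, even for two users. For two-user symmetric channels with spectral masks, it is PSPACE-hard to tell whether the limit of the IWFA, started from zero power, places none or more than half of the first user's budget on a given tone. We also construct such channels with $n$ tones on which the iterates remain far from their limit for $2^{\Omega(n)}$ iterations. This bound needs no complexity assumption. The crosstalk coefficients take only four fixed values, the largest being $10^{13}$, while the noise levels and masks are integers of $O(n)$ bits. For $m$ users, both results hold with coefficients at most $2\cdot10^{13}/(m-1)$, whereas symmetric coefficients below $1/(m-1)$ make the limit computable in polynomial time.

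## 1. INTRODUCTION

The lines of a DSL binder disturb one another through crosstalk, and each modem must decide how to spread its power over the frequency tones. In the *iterative waterfilling algorithm* (IWFA) of Yu et al. [1], the users take turns maximizing their own rates against the interference they currently measure. The fixed points are the Nash equilibria of the resulting DSL game.

Most convergence theorems for the IWFA assume crosstalk weak enough to make the iteration a contraction [1–5]. The symmetric case is an exception. Luo and Pang [2] observed that, with symmetric coefficients, the IWFA is block coordinate descent on a quadratic function. Using the error bound theory of [6], they deduced linear convergence for any number of users, any spectral masks, and any crosstalk strength [2, Corollary 1]. Their result does not bound the constants of convergence, nor does it say which equilibrium is selected when there are several.

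This paper shows that neither gap can be closed in an efficient form. We construct two-user symmetric channels on which the IWFA evaluates an arbitrary quantified Boolean formula and records the answer in its limit. Predicting the limit is therefore PSPACE-hard, and reaching it can take exponentially many iterations. Two is the smallest number of users for which this can happen, since a single user finishes in one step. The channels are worst-case examples: they use spectral masks, strong but bounded crosstalk, and an exponential dynamic range.

Earlier hardness results in spectrum management concern centralized optimization [7, 8]. On the optimization side, finding a Karush-Kuhn-Tucker (KKT) point of a quadratic program is CLS-complete [9], even for a bilinear objective [10]. Predicting the output of a specified algorithm is known to be PSPACE-hard for local search [11], improvement dynamics in congestion games [12], the Lemke-Howson method [13], and the $k$-means method [14]. Those problems let the reduction specify a large network of interactions. In our setting the Hessian consists of $2\times2$ blocks drawn from a fixed list, and different tones communicate only through the two water levels. The use of geometrically scaled gadgets, each of which restarts the smaller ones, follows the pattern of Vattani's lower bound for $k$-means [15]. We know of no earlier hardness result for the limit of the IWFA under symmetric crosstalk.

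Section 2 puts the two-user iteration in a convenient form. Section 3 constructs the channel, and Section 4 follows the iterates. Section 5 derives the lower bounds, and Section 6 lists the remaining questions. The Appendix gives the required background on quantified formulas.

## 2. TWO-USER FORMULATION

We use the model of [2]. There are $m$ users and $n$ tones. User $i$ chooses powers $0\le p_k^i\le \mathrm{CAP}_k^i$ with $\sum_k p_k^i\le P_{\max}^i<\sum_k\mathrm{CAP}_k^i$ so as to maximize

$$
\sum_{k=1}^n\log\Big(1+\frac{p_k^i}{\sigma_k^i+\sum_{j\ne i}\alpha_k^{ij}p_k^j}\Big), \tag{1}
$$

where $\sigma_k^i>0$ and $\alpha_k^{ij}\ge0$. The channel is *symmetric* if $\alpha_k^{ij}=\alpha_k^{ji}$. Write $[t]_0^c$ for the point of $[0,c]$ nearest to $t$. The unique maximizer of (1) is

$$
p_k^i=\Big[\ell_i-\sigma_k^i-\sum_{j\neq i}\alpha_k^{ij}p_k^j\Big]_0^{\mathrm{CAP}_k^i}, \tag{2}
$$

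where $\ell_i$ is any water level at which these powers sum to $P_{\max}^i$. One *iteration* of the IWFA applies (2) to users $1,\dots,m$ in this order.

Now let $m=2$ and $\alpha_k\equiv\alpha_k^{12}=\alpha_k^{21}$. We describe user 2 by the unused part of its mask:

$$
X_k\equiv\mathrm{CAP}_k^1,\qquad Z_k\equiv\mathrm{CAP}_k^2,\qquad x_k\equiv p_k^1,\qquad z_k\equiv Z_k-p_k^2 .
$$

Given integers $a_k,b_k$ of either sign, take the noise levels to be

$$
\sigma_k^1=K+a_k-\alpha_kZ_k,\qquad \sigma_k^2=K-b_k-Z_k, \tag{3}
$$

where $K$ is the least integer that makes all of them positive. With $\lambda=\ell_1-K$ and $\mu=K-\ell_2$, the updates (2) become

$$
\begin{aligned}
x_k&=[\lambda+\xi_k]_0^{X_k}, &\qquad \xi_k&\equiv\alpha_kz_k-a_k,\\
z_k&=[\mu+\zeta_k]_0^{Z_k}, &\qquad \zeta_k&\equiv\alpha_kx_k-b_k .
\end{aligned} \tag{4}
$$

We call these the *$x$-update* and the *$z$-update*. The numbers $\lambda$ and $\mu$ are chosen so that $\sum_kx_k=P_{\max}^1$ and $\sum_kz_k=\sum_kZ_k-P_{\max}^2$. Each sum is continuous and nondecreasing in its water level. To determine an update, it therefore suffices to exhibit a water level that gives the right sum, or two levels that bracket it. A tone is *full* or *empty* in $x$ or in $z$ when that variable is at its upper or lower bound.

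## 3. CONSTRUCTION OF THE CHANNEL

### Recursive programs

A *program* has levels $1,\dots,R$, where $R\ge3$. Each level $r$ owns a bit $s_r$ and is either a *branch* level or a *test* level. Levels $R-1$ and $R$ are branch levels, reserved for recording the answer. A test level $r$ carries an affine function $t_r(s)$ with integer coefficients. This function depends only on the bits of branch levels $j$ with $r<j\le R-2$, and $|t_r(s)|\le4$ for all binary $s$. Level 1 is a test level with $t_1\equiv2$.

The procedure $\mathrm{EVAL}(r)$ is defined as follows.

- **Test level.** If $t_r\in\{2,3\}$, return 1. If $t_r\in\{0,1\}$, set $s_r=t_r$ and return $1-\mathrm{EVAL}(r-1)$.
- **Branch level.** Set $s_r=0$. If $\mathrm{EVAL}(r-1)=1$, return 0. Otherwise set $s_r=1$ and return $1-\mathrm{EVAL}(r-1)$.

A program is *valid* if the execution of $\mathrm{EVAL}(R-2)$ meets no other value of any $t_r$. The result of this execution is the *value* of the program. The Appendix shows that computing the value of a valid program is PSPACE-hard.

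### Tones and budgets

Fix a valid program and put

$$
\Lambda=10^8,\qquad u_r=\Lambda^r,\qquad v_r=\Lambda^{r+1}.
$$

When a level $r$ is under discussion, $u$ and $v$ stand for $u_r$ and $v_r$. Define the affine function

$$
h(s)=7\sum_{r\text{ test}}\big(t_r(s)-s_r\big)u_r-h_0\,(s_{R-1}+s_R),\qquad h_0\equiv7\sum_{r\text{ test}}t_r(0)\,u_r , \tag{5}
$$

and write it as $h(s)=h_0+\sum_r w_rs_r$. Every coefficient of every $t_j$ has absolute value at most 8, so $|w_r|\le7u_r$. Let $q_r=4$ if $r$ is a test level and $q_r=1$ otherwise. We add a padding level 0, with $s_0=w_0=0$.

Each level $r=0,\dots,R$ receives the seven tones of Table 1.

**Table 1: The tones of level $r$.**

| Tone | $\alpha$ | $X$ | $Z$ | $a$ | $b$ |
|---|---|---|---|---|---|
| $A_r$ | $10^4\Lambda$ | $1000u-w_r$ | $2u$ | $2u$ | $1000v$ |
| $B_r$ | $\Lambda$ | $1000u$ | $2u$ | $v/2$ | $200v$ |
| $C_r$ | $\Lambda$ | $100v$ | $1000u$ | $500v$ | $300v$ |
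| $D_r$ | $10^4\Lambda$ | $50v$ | $1000u$ | $4u$ | $1000v$ |
| $E_r$ | $10^5\Lambda$ | $(50-q_{r+1})v$ | $u$ | $10u$ | $1000v$ |
| $F_r$ | $\Lambda$ | $1000u$ | $u$ | $v/2$ | $200v$ |
| $G_r$ | $0$ | $u$ | $10u$ | $v/2$ | $-400v$ |

There are two changes at the top. We set $X(C_R)=800u_R$. We also add a level $R+1$ consisting of the single tone $F_{R+1}$, with the data of Table 1 except that $Z(F_{R+1})=100u_{R+1}$. Thus $n=7R+8$. The budgets are

$$
P_{\max}^1=h_0+\sum_{r=0}^R\big(X(B_r)+X(C_r)\big),\qquad
P_{\max}^2=100u_{R+1}+1004\sum_{r=0}^Ru_r . \tag{6}
$$

The second budget amounts to $\sum_kz_k=1012\sum_{r=0}^Ru_r$. All data are integers of $O(n)$ bits and can be computed in polynomial time.

The tones have the following roles. The pair $A_r,B_r$ stores the bit $s_r$. Tones $D_r,E_r$ displace user 1 from $C_r$, and the power so released carries the result of $\mathrm{EVAL}(r)$ to level $r+1$. Tone $F_r$ temporarily takes user 1's power away from the lower levels, which resets them. Tone $G_r$ is a reserve of $z$.

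### Settled levels

Level $r\le R$ is *settled in $x$ with bit $s_r$* if $C_r$ is full, $B_r$ is full when $s_r=0$, $A_r$ is full when $s_r=1$, and its other five tones are empty. It is *settled in $z$* if the same holds for $z$, except that $G_r$ is full. Level $R+1$ is settled when its tone is empty.

**Proposition 1.** *A level $r$ that is settled in $z$ becomes settled in $x$, with the same bit, in any $x$-update with $-v_r\le\lambda\le2u_r$. A level $r$ that is settled in $x$ becomes settled in $z$, with the same bit, in any $z$-update with $|\mu|\le200v_r$.*

*Proof.* In the first case, the tones that must be full have $\xi-X\ge v$, and the others have $\xi\le-2u$. In the second case, the tones that must be full have $\zeta-Z\ge200v$, and the others have $\zeta\le-200v$. □

These intervals grow with $r$. In each update of Section 4, the levels above the one being changed start out settled, and the water level we find lies in their intervals. They consequently stay settled, and we will not repeat this point.

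Let $s[r]$ agree with $s$ above level $r$ and be zero elsewhere. When the levels above $r$ are settled, the amounts of $x$ and of $z$ left for levels $0,\dots,r$ are, respectively,

$$
T_r=h(s[r])+\sum_{j=0}^r\big(X(B_j)+X(C_j)\big),\qquad U_r=1012\sum_{j=0}^ru_j . \tag{7}
$$

Table 1 gives the following estimates.

- **(E1)** For every $z$, each tone below level $r$ has $\xi\le v/10$.
- **(E2)** The caps $Z$ below level $r$ sum to less than $0.01u$, and $1012u\le U_r<1012.01u$.
- **(E3)** The caps $X$ of all tones in levels $0,\dots,r$, other than $C_r,D_r,E_r$, sum to less than $4000u$.
- **(E4)** For $r<R$, we have $0\le T_r-h(s[r])-100v\le1101u$.

## 4. ANALYSIS OF THE IWFA ITERATES

The vector $z$ at the end of an iteration determines the rest of the run. We distinguish four kinds of states. In each, the levels above $r$ are settled in $z$ with bits $s$, and the tones not mentioned are arbitrary. Here $V\in\{0,1\}$.

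- $\mathrm{Ready}(r)$: $B_r,F_r$ are full, $z(C_r)\ge998u$, and $A_r,D_r,E_r$ are empty.
- $\mathrm{Store}(r)$: $A_r,B_r,C_r$ are full, and $D_r,E_r$ are empty.
- $\mathrm{Fire}(r,V)$: $C_r$ is full, $z(D_r)\ge5u$, and $E_r$ is full if $V=0$ and empty if $V=1$.
- $\mathrm{Report}(r,V)$: $z(C_r)\le13u$, $D_r$ is full, and $E_r$ is full if $V=0$ and empty if $V=1$.

### Passing control downward

**Proposition 2.** *Let $1\le r\le R+1$. Suppose that the levels $r,\dots,R+1$ are settled in $x$, except that one tone $B_r$ or $F_r$ that ought to be empty may hold up to $150u$. Suppose also that $x=0$ below level $r$. Then the $z$-update produces $\mathrm{Ready}(r-1)$.*

*Proof.* Write $u'=u_{r-1}$, and note that $v_{r-1}=u$. At level $r-1$, the value of $\zeta$ is $400u$ on $G$, $-200u$ on $B$ and $F$, $-300u$ on $C$, and $-1000u$ on $A,D,E$. On lower levels, $\zeta\ge-u$. Take

$$
\mu=300u+c,\qquad c=999u'-1004\sum_{j<r-1}u_j\in[998u',999u'].
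$$

At level $r-1$, this fills $G,B,F$, leaves $A,D,E$ empty, and gives $z(C)=c$. It also fills all lower levels, whose caps sum to $2016\sum_{j<r-1}u_j$. The total is $U_{r-1}$, as required. The exceptional tone of level $r$ has $\zeta\le-50v$ and is therefore empty, so level $r$ is settled. □

**Proposition 3.** *Let the state be $\mathrm{Ready}(r)$ and put $s_r=0$, or let it be $\mathrm{Store}(r)$ and put $s_r=1$.*

*(a) If $r\ge1$ and $|h(s[r-1])|\le40u$, then one iteration produces $\mathrm{Ready}(r-1)$, with bit $s_r$ at level $r$.*

*(b) If the state is $\mathrm{Ready}(0)$ and $h(s)=0$, then one iteration produces a fixed point at which all levels are settled in both $x$ and $z$.*

*Proof.* (a) By (E4), $60u\le T_{r-1}\le141u$. In both states,

$$
\xi(C_r)\ge498v,\qquad \xi(B_r)=\tfrac32v,\qquad \xi(F_r)\le\tfrac12v .
$$

Tones $D_r,E_r,G_r$ have $\xi<0$, and the lower tones obey (E1).

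In $\mathrm{Ready}(r)$, we also have $\xi(F_r)=v/2$ and $\xi(A_r)<0$. The choice $\lambda=-v/2+T_{r-1}$ fills $C_r,B_r$ and puts $T_{r-1}$ on $F_r$. In $\mathrm{Store}(r)$, we have $\xi(A_r)>10^4v$. The choice $\lambda=-3v/2+T_{r-1}$ fills $C_r,A_r$ and puts $T_{r-1}$ on $B_r$. In either case all other tones of levels $0,\dots,r$ are empty, and the budget is met. Proposition 2 now applies.

(b) The choice $\lambda=-v/2$ settles every level in $x$, and it meets the budget because $h(s)=0$. By Proposition 1, $\mu=0$ and $\lambda=0$ are valid in all later updates. □

### Passing control upward

**Proposition 4.** *Let $1\le r\le R$, and let the state and the bit $s_r$ be as in a row of Table 2. For $r=R$, consider only the third row. Assume that*

$$
|h(s[r-1])-7tu|\le29u/\Lambda, \tag{8}
$$

*where $t$ is as listed in the first two rows and $t=0$ in the others. Then one iteration produces the state in the last column.*

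**Table 2: Upward transitions.** The columns $H,\kappa,\theta^*$ are used in the proof.

| State | $s_r$ | $H$ | $\kappa$ | $\theta^*$ | Next state |
|---|---|---|---|---|---|
| $\mathrm{Ready}(r-1)$, $t=1$ | 0 | 7 | 2 | 3 | $\mathrm{Store}(r)$ |
| $\mathrm{Ready}(r-1)$, $t=2$ or $3$ | 0 | 14 or 21 | 2 | 5 or 27/4 | $\mathrm{Fire}(r,1)$ |
| $\mathrm{Report}(r-1,0)$, $r$ branch | 0 | 1 | 0 | 3 | $\mathrm{Store}(r)$ |
| $\mathrm{Report}(r-1,0)$, $r$ branch | 1 | 1 | 0 | 5 | $\mathrm{Fire}(r,1)$ |
| $\mathrm{Report}(r-1,0)$, $r$ test | 0 or 1 | 4 | 0 | 5 or 8 | $\mathrm{Fire}(r,1)$ |
| $\mathrm{Report}(r-1,1)$ | 0 or 1 | 50 | 1 | 33/2 or 64/3 | $\mathrm{Fire}(r,0)$ |

*Proof.* Consider first the $x$-update with $\lambda=\theta u$, where $1\le\theta\le25$. Level $r$ receives its settled allocation, together with the additional amounts

$$
(1-s_r)(\theta-2)_+u,\qquad(\theta-4)_+u,\qquad(\theta-10)_+u
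$$

on $A_r,D_r,E_r$, respectively.

At level $r-1$, tone $C$ is full, with $100u$, in the Ready state. It is empty in the Report state, where its $\xi$ is at most $-487u$. Tones $D$ and $E$ have caps $50u$ and $(50-q_r)u$. Each of these two is full in $x$ if it is full in $z$. Otherwise it receives $\theta u$, up to an error of at most $10u/\Lambda$. The number $\kappa$ counts those of the two that are empty in $z$.

Apply (E3) and (E4) at level $r-1$, and use (8). The allocated power minus the budget, divided by $u$, then differs by less than $10^{-4}$ from

$$
\kappa\theta+(1-s_r)(\theta-2)_++(\theta-4)_++(\theta-10)_+-H . \tag{9}
$$

The function (9) vanishes at $\theta^*$ and has slope at least one within distance one of it. Hence the update has a water level with $|\theta-\theta^*|<0.01$.

We turn to the $z$-update, in which

$$
\zeta(G_r)=400v,\qquad \zeta(B_r)\le800v,\qquad \zeta(F_r)<0 .
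$$

Suppose that $\theta^*=3$. Then $s_r=0$ and $x(A_r)\ge0.99u$, while $D_r,E_r$ are empty in $x$. Thus $A_r,B_r,C_r$ have $\zeta\ge500v$, and $D_r,E_r$ have $\zeta<0$. As $\mu$ runs from $-400v$ to $-400v+10u$, the tones $A_r,B_r,C_r$ stay full, the tones $D_r,E_r,F_r$ stay empty, and $G_r$ fills. The total at level $r$ runs from $1004u$ to $1014u$. By (E2) the budget is met in this range, and the new state is $\mathrm{Store}(r)$.

In the other rows, $0.99u\le x(D_r)\le17.4u$, and so

$$
8000v\le\omega\equiv\zeta(D_r)\le1.8\cdot10^5v .
$$

Since $r<R$, we have $\zeta(C_r)>10^9v$. In the last row $x(E_r)\ge6.4u$, which gives $\zeta(E_r)\ge6\cdot10^5v$. Outside the last row $\zeta(E_r)<0$.

Let $\mu$ run from $-\omega+5u$ to $-\omega+13u$. Throughout this range $C_r$ is full, $B_r,F_r,G_r$ are empty, and $E_r$ is full in the last row and empty otherwise. The total at level $r$ is at most $1008u$ at the left end and at least $1013u$ at the right end. By (E2) the budget is met in between. This gives the stated Fire state. □

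**Proposition 5.** *If $r<R$ and $|h(s[r])|\le40u$, then one iteration takes $\mathrm{Fire}(r,V)$ to $\mathrm{Report}(r,V)$.*

*Proof.* In the $x$-update, $\xi(C_r)=500v$ and $\xi(D_r)>10^4v$. Moreover, $\xi(E_r)>10^4v$ if $V=0$, and $\xi(E_r)<0$ if $V=1$. As $\lambda$ runs from $-500v$ to $-400v$, tone $D_r$ is full, $E_r$ is full or empty according as $V=0$ or $1$, and $x(C_r)$ runs from $0$ to $100v$. By (E3) and (E4), the budget is met with $x(C_r)$ within $0.01v$ of $q_{r+1}v$ if $V=0$, and of $50v$ if $V=1$. In both cases

$$
0.9v\le x(C_r)\le51v .
$$

In the $z$-update, the choice $\mu=-60\Lambda v$ leaves $C_r$ and $G_r$ empty, so that level $r$ holds at most $1006u$. The choice $\mu=0$ fills both $C_r$ and $D_r$, so that it holds at least $2000u$. By (E2), the update has $-60\Lambda v<\mu<0$. This range lies within the interval of Proposition 1 for level $r+1$.

Each of $D_r,E_r$ that is full in $x$ has $\zeta>10^5\Lambda v$ and becomes full in $z$. If $E_r$ is empty in $x$, it is empty in $z$. Finally, $z(C_r)\le U_r-1000u<13u$. □

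### The complete run

**Proposition 6.** *Start the IWFA from any feasible powers at which user 2 spends at most 99% of its budget. Then the IWFA reaches a fixed point in finitely many iterations. At this point, $x(A_R)=0$ if the program has value 0, and $x(A_R)>P_{\max}^1/2$ if it has value 1. Moreover, each call of $\mathrm{EVAL}(1)$ corresponds to a separate pair of consecutive iterations in which $x(C_0)$ is first empty and then full, while $x(A_R)=0$.*

*Proof.* In the units of level $R+1$, the initial point has $z(F_{R+1})\ge0.99u$, so that $\xi(F_{R+1})\ge0.49v$. Also $P_{\max}^1<u$. By (E1), the first $x$-update puts the entire budget on $F_{R+1}$. Proposition 2 gives $\mathrm{Ready}(R)$. Since $|h_0|\le29u_{R-2}$, two applications of Proposition 3 give $\mathrm{Ready}(R-2)$ with $s_{R-1}=s_R=0$.

We claim that the IWFA now follows the program. Precisely, suppose that $\mathrm{EVAL}(r)$ is called and the IWFA is in $\mathrm{Ready}(r)$ with the same bits above $r$. Then it reaches $\mathrm{Report}(r,V)$, where $V$ is the returned value, and the levels above $r$ stay settled meanwhile.

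We argue by induction on $r$. If $s_{R-1}=s_R=0$ and every test level $i>j$ has $s_i=t_i$, then (5) gives

$$
h(s[j])=7\sum_{i\le j,\ i\text{ test}}t_i(s[j])\,u_i,\qquad |h(s[j])|\le29u_j . \tag{10}
$$

This holds for $j=r$ at the present call, and for $j=r-1$ at each call it makes. It supplies all the hypotheses on $h$ used below. The first iteration produces $\mathrm{Ready}(r-1)$ with $s_r=0$.

Let $r$ be a test level. If $t_r\in\{2,3\}$, the second row of Table 2 gives $\mathrm{Fire}(r,1)$. This includes the base case $r=1$. If $t_r=1$, the first row and Proposition 3 return the IWFA to $\mathrm{Ready}(r-1)$ with $s_r=1$. Thus, for $t_r\in\{0,1\}$, we arrive at $\mathrm{Ready}(r-1)$ with $s_r=t_r$. Induction gives $\mathrm{Report}(r-1,V')$, where $V'=\mathrm{EVAL}(r-1)$. The last two rows then give $\mathrm{Fire}(r,1-V')$.

Let $r$ be a branch level. Induction gives $\mathrm{Report}(r-1,V')$ for $s_r=0$. If $V'=1$, the last row gives $\mathrm{Fire}(r,0)$. If $V'=0$, the third row and Proposition 3 give $\mathrm{Ready}(r-1)$ with $s_r=1$. Induction now gives $\mathrm{Report}(r-1,V'')$, and the fourth or last row gives $\mathrm{Fire}(r,1-V'')$.

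In every case we have reached $\mathrm{Fire}(r,V)$, and Proposition 5 completes the proof of the claim.

The IWFA therefore reaches $\mathrm{Report}(R-2,V)$, where $V$ is the value of the program. If $V=0$, it continues through

$$
\mathrm{Store}(R-1),\quad \mathrm{Ready}(R-2),
$$

with $s_{R-1}=1$ and $s_R=0$. If $V=1$, it continues through

$$
\mathrm{Fire}(R-1,0),\quad\mathrm{Report}(R-1,0),\quad\mathrm{Store}(R),\quad\mathrm{Ready}(R-1),
$$

with $s_R=1$. By (5), $h$ vanishes when exactly one of $s_{R-1},s_R$ equals one and all other bits are zero. Proposition 3 thus settles the remaining levels with bit zero and ends at a fixed point with $s_R=V$. We have $X(A_R)>999u_R$ and $P_{\max}^1<1901u_R$, which proves the assertion about the limit.

Each call of $\mathrm{EVAL}(1)$ passes through $\mathrm{Ready}(1)$ and $\mathrm{Ready}(0)$. The $x$-updates from these two states empty and fill $C_0$, respectively, while level $R$ is settled with bit zero. □

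## 5. LOWER BOUNDS

**Theorem 1.** *Consider two-user symmetric DSL games with spectral masks, integer data of $O(n)$ bits, and*

$$
\alpha_k\in\{0,\,10^8,\,10^{12},\,10^{13}\}\quad\text{for all }k. \tag{11}
$$

*Let $p^*$ be the limit of the IWFA started from zero power. It is PSPACE-hard to distinguish $p_1^{*,1}=0$ from $p_1^{*,1}>P_{\max}^1/2$. In particular, it is PSPACE-hard to approximate this power to within $P_{\max}^1/4$. The same holds for every feasible start at which user 2 spends at most 99% of its budget.*

*Proof.* Convert a quantified formula into a valid program by Proposition 7 of the Appendix. Construct the channel of Section 3, number $A_R$ as tone 1, and apply Proposition 6. □

From the zero start, the order of the users is immaterial. If user 2 moves first, Proposition 2 again gives $\mathrm{Ready}(R)$. Simultaneous updating interleaves the two alternating runs and so has the same limit.

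Theorem 1 separates the IWFA from the problem it is meant to solve. Finding *some* equilibrium of a symmetric game is a quadratic KKT problem [2], which lies in the class CLS of total NP search problems [9]. Unless $\mathrm{NP}=\mathrm{PSPACE}$, predicting the IWFA cannot be reduced to that problem in polynomial time.

The next result is unconditional.

**Theorem 2.** *For every $N\ge1$, there is a game as in Theorem 1 with $n=14N+29$ tones on which the IWFA, started from zero power, behaves as follows.*

*(a) User 1 switches one tone from zero power to its full mask at least $2^N$ times.*

*(b) The iterates satisfy $\|p^\nu-p^*\|_\infty>P_{\max}^1/2$ for all $\nu\le2^N$.*

*Proof.* Above level 1, place $N$ pairs of levels, each consisting of a test level with $t\equiv0$ and then a branch level. Add the two recording levels, so that $R=2N+3$. Each of the added test levels returns 0. Each of the $N$ branch levels therefore makes both of its calls and returns 1. The program has value 1 and calls $\mathrm{EVAL}(1)$ exactly $2^N$ times. Proposition 6 gives (a). Its proof shows that $x(A_R)=0$ until all these calls are complete, which gives (b). □

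On these channels, any linear convergence estimate $\|p^\nu-p^*\|_\infty\le\Gamma\rho^\nu P_{\max}^1$ with $0<\rho<1$ must have

$$
\frac{\log(2\Gamma)}{\log(1/\rho)}>2^{(n-29)/14}. \tag{12}
$$

This growth does not come from a deteriorating Hessian. The tone matrices have singular values $|1\pm\alpha_k|$, so the condition number of the Hessian is bounded independently of $n$.

Part (a) is tight up to the constant in the exponent. Consider any two-user symmetric game whose data, including the masks, are at most $W\ge1$. The quadratic function of [2],

$$
g(p)=\sum_k\Big(\tfrac12(p_k^1)^2+\tfrac12(p_k^2)^2+\alpha_kp_k^1p_k^2+\sigma_k^1p_k^1+\sigma_k^2p_k^2\Big),
$$

lies between $0$ and $4nW^3$. It is strongly convex with modulus one in each user's powers. After the first iteration, an update of Euclidean length at least one therefore lowers $g$ by at least $1/2$. There are at most $8nW^3$ such updates, which is $2^{O(n)}$ for data of $O(n)$ bits. The same bound shows that an exponential range of the integer data is necessary for (a).

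Finally, the strong crosstalk can be divided among more users.

**Corollary 1.** *Fix $m\ge2$, and consider symmetric $m$-user games with spectral masks and rational data, with the IWFA started from zero power.*

*(a) If $\alpha_k^{ij}<1/(m-1)$ for all $k$ and $i\ne j$, the limit is computable in polynomial time.*

*(b) Under the restriction $\alpha_k^{ij}\le2\cdot10^{13}/(m-1)$, the hardness conclusion of Theorem 1 and the lower bounds of Theorem 2 hold.*

*Proof.* (a) Each tone matrix is symmetric and strictly diagonally dominant with unit diagonal, hence positive definite. By [2, Section 4], the limit is the unique minimizer of a strictly convex quadratic program. It can be computed in polynomial time [16].

(b) Let $c=\lfloor m/2\rfloor\ge(m-1)/2$. Make users $1,\dots,c$ copies of user 1, and users $c+1,\dots,2c$ copies of user 2. Give coefficient $\alpha_k/c$ to each pair from different groups, and zero to all other pairs. If $m$ is odd, the last user is isolated. By induction on the updates, all members of a group choose the same powers and see the same interference as their original. The run thus reproduces the two-user run. □

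The bound $1/(m-1)$ is the classical diagonal dominance condition [3]. Luo and Pang showed that symmetry makes it unnecessary for convergence. For polynomial-time prediction of the limit, Corollary 1 shows that it cannot be relaxed by more than a constant factor, unless $\mathrm{P}=\mathrm{PSPACE}$.

## 6. CONCLUSIONS

Two users who waterfill under symmetric crosstalk always converge, and they decrease a common quadratic function as they do so. With spectral masks, they can nevertheless carry out a PSPACE-hard computation on the way, using only four crosstalk values. Any general bound on the number of iterations in this setting must be exponential in the number of tones, even for data of $O(n)$ bits.

Three questions remain. First, we have not optimized the constant $10^{13}$. Two-user prediction is easy when all coefficients are below one, and we do not know whether it becomes hard immediately above one. Second, our channels rely on masks, and the unmasked case is open. Third, our results concern the equilibrium that the IWFA selects. They do not determine the complexity of finding an arbitrary equilibrium of a two-user symmetric game.

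## APPENDIX

### BACKGROUND ON QUANTIFIED FORMULAS

PSPACE is the class of decision problems solvable with polynomial memory. It is PSPACE-complete to decide a fully quantified Boolean formula whose quantifier-free part is a conjunction of three-literal clauses [17].

Let $\mathrm{ONE}(\cdot,\cdot,\cdot)$ assert that exactly one of its arguments is true, a constraint studied by Schaefer [18]. A standard replacement expresses the clause $\ell_1\vee\ell_2\vee\ell_3$ as

$$
\exists y_1y_2y_3y_4:\ \mathrm{ONE}(\neg\ell_1,y_1,y_2)\wedge\mathrm{ONE}(y_2,\ell_2,y_3)\wedge\mathrm{ONE}(y_3,y_4,\neg\ell_3). \tag{A.1}
$$

Indeed, the outer constraints can be met exactly when $y_2\le\ell_1$ and $y_3\le\ell_3$. The middle one can then be met exactly when some $\ell_i$ is true. By quantifying the new variables innermost, we may assume that the quantifier-free part is a conjunction of $\mathrm{ONE}$ constraints.

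**Proposition 7.** *Such a quantified formula can be converted in polynomial time into a valid program whose value is 1 exactly when the formula is true.*

*Proof.* Call a test level with $t\equiv0$ an *inverter*, since it negates the result below it. We build the program from the bottom. Each variable of the formula will be the bit of one branch level. Begin with level 1 and an inverter, which together return 0.

For each constraint, let $\tau(s)\in\{0,1,2,3\}$ be its number of true literals, which is an affine function of the variables. Append four test levels whose functions, from the lowest to the highest, are

$$
0,\qquad 2-2\tau,\qquad 0,\qquad \tau . \tag{A.2}
$$

If $\tau\ge2$, the highest level returns 1 at once. If $\tau=0$, the second level returns 1, and this result is negated twice. If $\tau=1$, the result from below is negated four times. Thus the block returns 1 if its constraint is violated, and otherwise passes on the result from below. The level with function $2-2\tau$ is reached only when $\tau\le1$, so the program is valid.

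After all the constraints, append an inverter. It returns the truth value of the conjunction. A branch level turns a function $\varphi$ into $\neg\exists s_r\,\varphi$. Process the quantifiers from the innermost outward. For an existential quantifier, append a branch level and then an inverter. For a universal quantifier, append an inverter and then a branch level. The two recording levels complete the program. □
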